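\documentclass[a4paper,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\calM}{\mathcal M}
\newcommand{\calI}{\mathcal I}
\newcommand{\calR}{\mathcal R}
\newcommand{\calC}{\mathcal C}
\newcommand{\calK}{\mathcal K}
\newcommand{\calH}{\mathcal H}
\newcommand{\calG}{\mathcal G}
\newcommand{\V}{\mathsf V}
\newcommand{\st}{\mathsf s}
\newcommand{\co}{\mathsf c}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
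\newtheorem{corollary}{Corollary}

\begin{document}

\title{Quantum memory advantage for process tomography requires quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning an unknown quantum channel to diamond-norm accuracy $\varepsilon$ takes $\Theta(\din^3\dout^3/\varepsilon^2)$ queries when only classical data are kept between queries, and $\Theta(\din^2\dout^2/\varepsilon^2)$ queries with a perfect quantum memory. It has been open which noisy memories retain this advantage. We prove that the lower bound $\Omega(\din^3\dout^3/\varepsilon^2)$ holds for \emph{every} memory whose noise has zero quantum capacity. The memory may be arbitrarily large, it need never be measured before the end, and it may be combined with noiseless control and unlimited classical storage. For channels of Kraus rank at most $r$, the bound is $\Omega(\din\dout r^2/\varepsilon^2)$. The constants are universal. Consequently, with an unrestricted number of memory cells, each subject to a noise channel $\calN$ between queries, the query complexity of process tomography is $\Theta(\din^3\dout^3/\varepsilon^2)$ if the quantum capacity of $\calN$ vanishes and $\Theta(\din^2\dout^2/\varepsilon^2)$ otherwise. This gives exact noise thresholds for the memory advantage and shows that it can be superactivated. The proof rests on an uncertainty relation obeyed by all zero-capacity channels.
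\end{abstract}

\maketitle

\section{Introduction}

Quantum process tomography asks for a classical description of an unknown channel, accurate to $\varepsilon$ in diamond norm, from as few uses of the channel as possible. The number of uses depends on what the learner can carry from one use to the next. Let $D=\din\dout$ be the product of the input and output dimensions. A coherent protocol has a perfect quantum memory, and its optimal query complexity is $\Theta(D^2/\varepsilon^2)$~\cite{MB,CGOYZ}. An incoherent protocol keeps only a classical record.

Bravo-Prieto, Gong and Mele~\cite{BGM} proved that incoherent protocols need $\Theta(D^3/\varepsilon^2)$ queries, even with adaptivity and fresh ancillas. Their lower bound extends the non-adaptive one of Oufkir~\cite{Oufkir} and the adaptive one for states~\cite{CHLLS}. Chen and Oufkir~\cite{CO} then showed that incoherent tomography of channels of Kraus rank $r$ needs $\Omega(Dr^2/\varepsilon^2)$ queries, and that this is tight up to a factor $\log(2\din)$. For states, the gain from measuring a bounded number of copies jointly is also known~\cite{KLMR,NZ}. All of these arguments use the fact that the learner's knowledge becomes entirely classical at regular intervals.

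A physical memory is neither perfect nor classical, and Ref.~\cite{BGM} asks when a noisy one is enough for an advantage. Suppose, for example, that the learner can store any number of qubits, and that each is erased with probability $p$ between consecutive queries. For $p<1/2$, error correction restores a perfect memory. For $p=1$, the protocol is incoherent. For $1/2\le p<1$ neither observation applies: the memory cannot transmit a qubit reliably, but it preserves a large amount of entanglement, and there is no classical transcript on which to condition. Nor does zero quantum capacity make a memory useless in general. Such a memory can give doubly exponentially small error in channel discrimination~\cite{Doubly}, and two zero-capacity channels can have positive capacity together~\cite{SY}. The effect of noise on other learning advantages is studied in Refs.~\cite{CGK,Loss}.

In this work we show that the lower bounds of Refs.~\cite{BGM,CO} hold, up to a universal constant, for every memory of zero quantum capacity. This class contains all antidegradable channels and all positive-partial-transpose (PPT) channels, in every finite dimension. When the number of memory cells is unrestricted, the hypothesis is the weakest possible, because any positive capacity restores the coherent rate.

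The proof has two new ingredients. The first is an uncertainty relation: a zero-capacity channel can transmit two observables only by adding noise at least comparable to their commutator. For measurements, this is the relation of Arthurs and Goodman~\cite{AG}. We prove it for all zero-capacity channels by showing that a violation lets many copies of the channel carry a Gottesman--Kitaev--Preskill qubit~\cite{GKP} in their central-limit fluctuations~\cite{GVV}. A central limit argument was also used in Ref.~\cite{MLW} to bound capacities of linear bosonic channels from below. The second ingredient turns this relation into a bound of Gill--Massar type~\cite{GM} on the Fisher information of an entire protocol. It replaces the chain rule over rounds, which is unavailable without a classical transcript. The final step, from Fisher information to query complexity, is not new. We follow the hard family and log-Sobolev argument of Ref.~\cite{CO} (see also Refs.~\cite{KLMR,ALPC}), and include full proofs.

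Several consequences follow. For erasure and amplitude-damping memories, the advantage disappears exactly at loss probability $1/2$, although these channels break entanglement only at loss probability $1$. Heisenberg scaling in unitary tomography is lost at the same point. Finally, there are two memories that give no advantage separately and the full advantage together.

\section{Preliminaries}

Quantum systems are finite-dimensional. The unknown channel is $\Phi:\calL(A)\to\calL(B)$, with $A\simeq\C^{\din}$, $B\simeq\C^{\dout}$ and $D:=\din\dout$. We write $\|\cdot\|_p$ for Schatten norms, $\preceq$ for the positive semidefinite order, and $\Lambda^\dagger$ for the adjoint of a channel $\Lambda$. Identity factors on ancillas are often omitted.

\subsection{Choi and Kraus conventions}

The normalized Choi operator of a linear map is $J_\Phi:=\din^{-1}\sum_{i,j}\ket i\bra j\otimes\Phi(\ket i\bra j)$. It satisfies $\|J_\Phi-J_\Psi\|_1\le\|\Phi-\Psi\|_\diamond$. Throughout, $r$ is an integer and
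\begin{equation}
\dout\ge2,\qquad \din/\dout\le r\le D.
\label{eq:range}
\end{equation}
This is the range of possible Kraus ranks.

For a tuple $G=(G_1,\dots,G_r)$ of operators $A\to B$, set $\|G\|^2:=\sum_a\|G_a\|_2^2$. This makes the tuples a real Euclidean space of dimension $2Dr$. We arrange the entries of $G$ in two ways:
\begin{itemize}
\item $G^\st$ is the $r\dout\times\din$ matrix obtained by stacking the $G_a$;
\item $G^\co$ is the $D\times r$ matrix with columns $\sum_i\ket i\otimes G_a\ket i$.
\end{itemize}
Both have Hilbert--Schmidt norm $\|G\|$. The channels of Kraus rank at most $r$ are the maps $\Phi_K(\rho)=\sum_aK_a\rho K_a^\dagger$, where $K$ belongs to the manifold
\begin{equation}
\calK:=\Bigl\{K:\sum_aK_a^\dagger K_a=I_A\Bigr\}.
\end{equation}
We have $J_{\Phi_K}=K^\co K^{\co\dagger}/\din$. A tuple $G$ is tangent to $\calK$ at $K$ exactly when $\sum_aG_a^\dagger K_a$ is anti-Hermitian.

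\subsection{Protocols with noisy memory}

Between two queries, the learner applies an instrument $\{\calI_y\}$ to everything it holds. The outcome $y$ is stored perfectly. The remaining quantum system passes through a noise channel $\calN_y$, after which the learner applies a channel $\calR_y$. We call the resulting channel
\begin{equation}
\calM=\sum_y\calR_y\circ\calN_y\circ\calI_y
\label{eq:link}
\end{equation}
a \emph{link}. It is a \emph{zero-capacity link} if each $\calN_y$ has quantum capacity $Q(\calN_y)=0$. There is no restriction on the instruments, on the $\calR_y$, or on any dimension.

A protocol with $T$ queries is a sequence of channels $\Lambda_1,\dots,\Lambda_{2T+1}$, applied in this order. The even steps are the queries $\Lambda_{2t}=\id_{R_t}\otimes\Phi$, with arbitrary noiseless ancillas $R_t$. The odd steps are links. The first link prepares a state, and the last one is a measurement with outcome $Z$. Both are of the form~\eqref{eq:link} with one-dimensional $\calN_y$. The estimate $\widehat\Phi$ is any linear-map-valued function of $Z$. Since $\calR_y$ can write $y$ into the next ancilla, every operation can depend on all earlier outcomes.

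The protocol has \emph{zero-capacity memory} if all its links are zero-capacity links. The adaptive incoherent protocols of Refs.~\cite{BGM,CO} are the special case in which every $\calN_y$ is one-dimensional. The protocol has \emph{memory noise $\calN$} if every $\calN_y$ is a tensor power $\calN^{\otimes n}$, where the number $n\ge0$ of cells is chosen by the learner. We work with finite outcome sets. Appendix~\ref{app:borel} reduces standard Borel outcomes to this case.

\subsection{Quantum capacity and added noise}

We use three standard facts about the quantum capacity~\cite[Ch.~8]{Watrous}.
\begin{enumerate}
\item[(Q1)] If $Q(\calN)=0$, then $Q(\calR\circ\calN^{\otimes n})=0$ for every $n$ and every channel $\calR$.
\item[(Q2)] Let $S$ be a reference system and $S'$ the output of $\calN^{\otimes n}$. If some pure input gives a negative conditional entropy $H(S|S')$, then $Q(\calN)>0$.
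\item[(Q3)] If $Q(\calN)>0$, then suitable encodings and decodings for $\calN^{\otimes n}$, with $n$ large, approximate the identity channel on any given system arbitrarily well in diamond norm.
\end{enumerate}

Let $\Lambda$ be a channel with Kraus operators $C_j$, let $L$ be any operator on its output, and put $L':=\Lambda^\dagger(L)$. The noise that $\Lambda$ adds to $L$ is
\begin{equation}
\V_\Lambda(L):=\Lambda^\dagger(L^\dagger L)-L'^\dagger L'=\sum_j(LC_j-C_jL')^\dagger(LC_j-C_jL')\succeq0.
\label{eq:noise}
\end{equation}
Directly from the definition,
\begin{align}
[L',L'^\dagger]&=\Lambda^\dagger([L,L^\dagger])+\V_\Lambda(L)-\V_\Lambda(L^\dagger),\label{eq:identity}\\
\V_{\Lambda\circ\Gamma}(L)&=\Gamma^\dagger(\V_\Lambda(L))+\V_\Gamma(L').\label{eq:chain}
\end{align}

\section{Main results}

Our main theorem extends the incoherent lower bound to every zero-capacity memory.

\begin{theorem}[Tomography lower bound for zero-capacity memory]
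\label{thm:main}
There are universal constants $c,\varepsilon_\star>0$ with the following property. Assume Eq.~\eqref{eq:range} and $0<\varepsilon\le\varepsilon_\star$. Suppose a protocol with zero-capacity memory makes $T$ queries and satisfies
\begin{equation}
\Prob_\Phi\bigl[\|J_{\widehat\Phi}-J_\Phi\|_1\le\varepsilon\bigr]\ge\frac23
\end{equation}
for every channel $\Phi$ of Kraus rank at most $r$. Then
\begin{equation}
T\ge c\,\frac{\din\dout\,r^2}{\varepsilon^2}.
\end{equation}
In particular, learning arbitrary channels to diamond-norm error $\varepsilon$ with such a protocol requires $T\ge c\,\din^3\dout^3/\varepsilon^2$.
\end{theorem}

With one-dimensional memory, Theorem~\ref{thm:main} reduces to the lower bound of Ref.~\cite{CO}, and with $r=D$ in addition, to Theorem~1 of Ref.~\cite{BGM}. The constant $c$ depends neither on the noise nor on the size of the memory. The noise may also change from step to step and be selected adaptively.

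Combined with the upper bounds in Section~\ref{sec:upper}, the theorem determines the query complexity of learning arbitrary channels with memory noise $\calN$, for every $\calN$:
\begin{equation}
\Theta\Bigl(\frac{\din^3\dout^3}{\varepsilon^2}\Bigr)\quad\text{if }Q(\calN)=0,
\qquad\qquad
\Theta\Bigl(\frac{\din^2\dout^2}{\varepsilon^2}\Bigr)\quad\text{if }Q(\calN)>0.
\end{equation}

\section{Lower bound}

We first convert zero capacity into operator inequalities for a single link. We then use them to show that the Fisher information of the final outcome is $O(\dout T)$. Last, we construct a Gaussian prior under which the outcome carries $O(\varepsilon^2T/r)$ nats about the channel, while successful tomography requires $\Omega(Dr)$ nats. The lemmas are proved in the appendices.

\subsection{An uncertainty relation for zero-capacity channels}

\begin{lemma}[Uncertainty relation]
\label{lem:uncertainty}
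Let $Q(\calN)=0$. For every operator $L$ on the output of $\calN$, with $L'=\calN^\dagger(L)$,
\begin{equation}
[L',L'^\dagger]\preceq4\bigl(\V_\calN(L)+\V_\calN(L^\dagger)\bigr).
\label{eq:uncertainty}
\end{equation}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:uncertainty}. Zero capacity enters the lower bound only through this inequality, which has the following two consequences (Appendix~\ref{app:links}).

\begin{lemma}[Zero-capacity links]
\label{lem:links}
Let $\calM$ be a zero-capacity link, $L$ an operator on its output, and $L'=\calM^\dagger(L)$. Then
\begin{equation}
[L',L'^\dagger]\preceq\tfrac45\,\calM^\dagger([L,L^\dagger])+\tfrac85\,\V_\calM(L).
\label{eq:contraction}
\end{equation}
Moreover, for every input state $\rho$, the output $\sigma=\calM(\rho)$ satisfies
\begin{equation}
\bigl\|[\sqrt\sigma,L]\bigr\|_2^2\le25\Tr\bigl[\rho\bigl(\V_\calM(L)+\V_\calM(L^\dagger)\bigr)\bigr].
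\label{eq:coherence}
\end{equation}
\end{lemma}

\noindent The first inequality says that commutators shrink by a fixed factor when pulled back through a link, up to the added noise. It is essential that it contains $\V_\calM(L)$ but not $\V_\calM(L^\dagger)$. The second says that the output of a link almost commutes with every observable that the link transmits accurately.

\subsection{The Fisher information of a protocol}

Fix a protocol with zero-capacity memory and a tuple $K\in\calK$, and run the protocol on $\Phi_K$. Let $\rho_s$ be the state after $\Lambda_s$, with $\rho_0=1$, and let $P_K$ be the law of $Z$. For a complex function $f$ of the outcome, define
\begin{equation}
f_{2T+1}:=\sum_zf(z)\ket z\bra z,\qquad f_{s-1}:=\Lambda_s^\dagger(f_s),\qquad v_s(f):=\Tr[\rho_{s-1}\V_{\Lambda_s}(f_s)]\ge0.
\end{equation}
The operator $f_s$ is linear in $f$, and $(\bar f)_s=f_s^\dagger$. Since $v_s(f)=\Tr[\rho_sf_s^\dagger f_s]-\Tr[\rho_{s-1}f_{s-1}^\dagger f_{s-1}]$, the added noises telescope:
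\begin{equation}
\sum_{s=1}^{2T+1}v_s(f)\le\E|f(Z)|^2.
\label{eq:budget}
\end{equation}

For the $t$-th query and an operator $X:R_t\otimes A\to R_t\otimes B$, define
\begin{equation}
\delta_t(X,f):=f_{2t}X-Xf_{2t-1},\qquad X_{t,a}:=K_a\sqrt{\rho_{2t-1}}.
\end{equation}
The next lemma is our main estimate. Its point is that the constant depends on neither $r$ nor $T$.

\begin{lemma}[Rank-independent noise bound]
\label{lem:key}
For all complex functions $f^1,\dots,f^r$ of the outcome,
\begin{equation}
\sum_{t=1}^T\Bigl\|\sum_{a=1}^r\delta_t\bigl(X_{t,a},\overline{f^a}\bigr)\Bigr\|_2^2\le132\sum_{a=1}^r\E|f^a(Z)|^2.
\end{equation}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:key}. Applying Cauchy--Schwarz to the inner sum would lose a factor $r$, which is the size of the memory advantage. We avoid the loss by exchanging $\bar f$ for $f$. The exchange costs two commutators, and Eq.~\eqref{eq:contraction} charges them to the noise added at later steps, with geometrically decreasing weights.

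Each $P_K(z)$ is a real polynomial in the entries of $K$ and their conjugates. Let $\nabla$ be the gradient on $\calK$. The trace of the Fisher information matrix is
\begin{equation}
F(K):=\sum_{z:\,P_K(z)>0}\frac{\|\nabla P_K(z)\|^2}{P_K(z)}.
\end{equation}

\begin{proposition}[Fisher information bound]
\label{prop:fisher}
Every $T$-query protocol with zero-capacity memory satisfies $F(K)\le528\,\dout T$ for all $K\in\calK$.
\end{proposition}

\begin{proof}
Let $G$ be tangent at $K$, and let $f$ be a fixed real function. The product rule over the $T$ queries gives
\begin{align}
\sum_zf(z)\,\partial_GP_K(z)&=2\re\sum_{t,a}\Tr\bigl[(G_a\sqrt{\rho_{2t-1}})^\dagger f_{2t}X_{t,a}\bigr]\nonumber\\
&=2\re\sum_{t,a}\Tr\bigl[(G_a\sqrt{\rho_{2t-1}})^\dagger\delta_t(X_{t,a},f)\bigr].
\label{eq:derivative}
\end{align}
For each $t$, the term subtracted in the second line is the trace of the anti-Hermitian operator $\sum_aG_a^\dagger K_a$ against the Hermitian operator $\sqrt{\rho_{2t-1}}f_{2t-1}\sqrt{\rho_{2t-1}}$. Its real part therefore vanishes.

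Choose an orthonormal basis $\{G^\alpha\}$ of the real tangent space. Put $u_\alpha(z):=\partial_{G^\alpha}P_K(z)/P_K(z)$, with $u_\alpha(z):=0$ if $P_K(z)=0$. Expand $G_a^\alpha=\sum_{j=1}^Dg_{ja}^\alpha E_j$ in the matrix units $E_j:A\to B$, and set $f^{ja}:=\sum_\alpha g_{ja}^\alpha u_\alpha$. Since the $u_\alpha$ are real,
\begin{equation}
\sum_{j,a}\E|f^{ja}|^2=\E\Bigl\|\sum_\alpha u_\alpha G^\alpha\Bigr\|^2=\E\sum_\alpha u_\alpha^2=F(K).
\end{equation}
Apply Eq.~\eqref{eq:derivative} with $G=G^\alpha$ and $f=u_\alpha$, and sum over $\alpha$:
\begin{equation}
F(K)=2\re\sum_{t,j}\Tr\Bigl[(E_j\sqrt{\rho_{2t-1}})^\dagger\sum_a\delta_t\bigl(X_{t,a},\overline{f^{ja}}\bigr)\Bigr].
\end{equation}
Because $\sum_jE_j^\dagger E_j=\dout I_A$, we have $\sum_{t,j}\|E_j\sqrt{\rho_{2t-1}}\|_2^2=\dout T$. Cauchy--Schwarz and Lemma~\ref{lem:key}, used once for each $j$, give $F(K)\le2\sqrt{\dout T}\sqrt{132\,F(K)}$, which is the claim.
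\end{proof}

\subsection{Construction of the hard channel family}

As in Ref.~\cite{CO}, we perturb the Kraus operators of a channel whose Choi spectrum is nearly flat, and then renormalize. The two lemmas below are proved in Appendix~\ref{app:family}.

\begin{lemma}[Center and directions]
\label{lem:center}
There is a tuple $K^0\in\calK$ such that
\begin{equation}
\frac{\din}{2r}I\preceq(K^0)^{\co\dagger}(K^0)^\co\preceq\frac{2\din}{r}I.
\label{eq:flat}
\end{equation}
The real space $\calH$ of tuples $G$ that are tangent at $K^0$ and have $(K^0)^{\co\dagger}G^\co$ Hermitian has dimension $m\ge3Dr/4$.
\end{lemma}

Let $\mu$ be the standard Gaussian measure on $\calH$, and set
\begin{equation}
\eta:=10^7\varepsilon,\qquad\gamma:=\frac{\eta}{50\sqrt{r\dout}}.
\end{equation}
For $G\in\calH$, define $K(G)$ by
\begin{equation}
K(G)^\st:=(K^0+\gamma G)^\st\bigl(I+\gamma^2G^{\st\dagger}G^\st\bigr)^{-1/2},
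\end{equation}
and let $J_G$ be the Choi operator of $\Phi_{K(G)}$. The regular part of the prior is
\begin{equation}
\calG:=\bigl\{G\in\calH:\|G^\st\|_\infty\le50\sqrt{r\dout},\ \|G^\co\|_\infty\le50\sqrt D\bigr\}.
\end{equation}

\begin{lemma}[Prior regularity and small balls]
\label{lem:prior}
Let $0<\varepsilon\le10^{-15}$. Then $G\mapsto K(G)$ is a smooth $\gamma$-Lipschitz map from $\calH$ to $\calK$, and $\mu(\calG)\ge5/6$. For every operator $\widehat J$ on $A\otimes B$,
\begin{equation}
\mu\bigl\{G\in\calG:\|J_G-\widehat J\|_1\le\varepsilon\bigr\}\le e^{-2m}.
\label{eq:smallball}
\end{equation}
\end{lemma}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\varepsilon_\star=10^{-15}$. Draw $G\sim\mu$, run the protocol on $\Phi_{K(G)}$, and write $p_z(G):=P_{K(G)}(z)$. We bound the mutual information $I(G;Z)$, in nats, from both sides.

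The Gaussian log-Sobolev inequality~\cite{Gross} states that every bounded smooth function $p\ge0$ satisfies
\begin{equation}
\E_\mu[p\ln p]-\E_\mu[p]\ln\E_\mu[p]\le\frac12\int_{p>0}\frac{\|\nabla p\|^2}{p}\,d\mu.
\end{equation}
Apply it to each $p_z$ and sum over $z$. The left-hand sides add up to $I(G;Z)$. By the Lipschitz property, $\|\nabla p_z(G)\|\le\gamma\|\nabla P_K(z)\|$ at $K=K(G)$. Proposition~\ref{prop:fisher} therefore gives
\begin{equation}
I(G;Z)\le264\,\gamma^2\dout T\le\frac{\eta^2T}{9r}.
\label{eq:mi-upper}
\end{equation}

Now consider the event that $G\in\calG$ and $\|J_G-J_{\widehat\Phi(Z)}\|_1\le\varepsilon$. Under the joint law of $(G,Z)$, it has probability $q\ge2/3-1/6=1/2$. Under the product of the marginals, it has probability $q_0\le e^{-2m}$ by Eq.~\eqref{eq:smallball}. Data processing for the relative entropy gives
\begin{equation}
I(G;Z)\ge q\ln\frac1{q_0}-\ln2\ge m-\ln2\ge\frac m2\ge\frac{3Dr}{8},
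\label{eq:mi-lower}
\end{equation}
where we used $m\ge3Dr/4\ge3/2$. Comparing Eqs.~\eqref{eq:mi-upper} and~\eqref{eq:mi-lower} yields $T\ge3Dr^2/\eta^2$. This proves the theorem with $c=3\cdot10^{-14}$. The diamond-norm statement follows from $r=D$ and $\|J_{\widehat\Phi}-J_\Phi\|_1\le\|\widehat\Phi-\Phi\|_\diamond$.
\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

No new algorithm is needed to match Theorem~\ref{thm:main}. Incoherent protocols use no memory cells, so they are available for every noise. When the capacity is positive, coherent protocols become available through error correction.

\begin{proposition}[Simulation at positive capacity]
\label{prop:simulation}
Let $Q(\calN)>0$ and $\delta>0$. Every coherent protocol can be simulated by a protocol with memory noise $\calN$ and the same number of queries, with total variation error at most $\delta$ for every $\Phi$.
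\end{proposition}

\begin{proof}
Let $T$ be the number of queries. After each query but the last, encode the whole workspace, store it in $\calN^{\otimes n}$, and decode it. By (Q3), each such step is within $\delta/T$ of the identity in diamond norm when $n$ is large. The errors add up to at most $\delta$.
\end{proof}

\begin{corollary}[Optimal query complexity with noisy memory]
\label{cor:dichotomy}
Let $\calN$ be any channel, $\dout\ge2$, and $\varepsilon$ smaller than a universal constant. The query complexity of diamond-norm tomography with memory noise $\calN$ and success probability $2/3$ is
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Unknown channel & $Q(\calN)=0$ & $Q(\calN)>0$\\
\hline
arbitrary & $\Theta(D^3/\varepsilon^2)$ & $\Theta(D^2/\varepsilon^2)$\\
Kraus rank at most $r$, where $2\din/\dout\le r\le D$ & $\widetilde\Theta(Dr^2/\varepsilon^2)$ & $\Theta(Dr/\varepsilon^2)$\\
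unitary on $\C^d$ & $\Theta(d^2/\varepsilon^2)$ & $\Theta(d^2/\varepsilon)$\\
\hline
\end{tabular}
\end{center}
The constants do not depend on $\calN$, and $\widetilde\Theta$ hides a factor $\log(2\din)$ in the upper bound.
\end{corollary}

\begin{proof}
For $Q(\calN)=0$, the lower bounds follow from (Q1) and Theorem~\ref{thm:main}. The three upper bounds are attained by the incoherent protocols of Refs.~\cite{BGM}, \cite{CO} and~\cite{HKOT}, respectively. The last column lists the known coherent query complexities, from Refs.~\cite{MB,CGOYZ} for the first two rows and Ref.~\cite{HKOT} for the third. Their lower bounds apply to every memory. Their upper bounds hold with success probability $3/4$, and transfer by Proposition~\ref{prop:simulation} with $\delta=1/12$.
\end{proof}

For $\din=1$, the second row gives tight rates for rank-$r$ state tomography. The qubit erasure and amplitude-damping channels with loss probability $p$ have positive capacity exactly when $p<1/2$~\cite{BDS,GF}. For these memories, the advantage is therefore complete for $p<1/2$ and absent for $p\ge1/2$.

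\begin{corollary}[Superactivation]
There are channels $\calN_1,\calN_2$ with the following property. Learning arbitrary channels takes $\Theta(D^3/\varepsilon^2)$ queries if each link uses cells of only one of the two types, even when the type is chosen adaptively. It takes $\Theta(D^2/\varepsilon^2)$ queries if both types can be used side by side.
\end{corollary}

\begin{proof}
Smith and Yard~\cite{SY} give channels with $Q(\calN_1)=Q(\calN_2)=0$ and $Q(\calN_1\otimes\calN_2)>0$. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:dichotomy}.
\end{proof}

\section{Discussion}

The $\din^3\dout^3/\varepsilon^2$ barrier for process tomography does not depend on the memory being classical. It holds for every memory that cannot transmit quantum information reliably, whatever its size and however much entanglement it preserves. The proof does not require knowing which channels have zero capacity. Since Proposition~\ref{prop:fisher} holds at every channel, it can also be combined with other priors to treat structured families.

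Our positive result uses noiseless encoding and decoding, and its number of cells depends on the noise. We do not determine the query complexity for a bounded number of cells of positive capacity, or how many cells are needed close to a threshold. We have also assumed finite-dimensional cells, and we have not optimized constants. It would be interesting to know the best constant in Lemma~\ref{lem:uncertainty}, since any violation of that inequality certifies positive quantum capacity.

\appendix

\begin{center}
\large Supplementary Material
\end{center}

\section{Proof of the uncertainty relation}
\label{app:uncertainty}

\begin{proof}[Proof of Lemma~\ref{lem:uncertainty}]
Write $L=L_1+iL_2$ with $L_1,L_2$ Hermitian, and let $L_k':=\calN^\dagger(L_k)$. Then
\begin{equation}
[L',L'^\dagger]=-2i[L_1',L_2'],\qquad\V_\calN(L)+\V_\calN(L^\dagger)=2\V_\calN(L_1)+2\V_\calN(L_2).
\label{eq:hermitian-parts}
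\end{equation}
Suppose Eq.~\eqref{eq:uncertainty} fails in a unit vector $\psi$. Write $\langle\cdot\rangle$ for the expectation in $\psi$, and $w_k:=\langle\V_\calN(L_k)\rangle\ge0$. Then $-i\langle[L_1',L_2']\rangle>4(w_1+w_2)$. After multiplying $L$ by a positive number, we may assume
\begin{equation}
\langle[L_1',L_2']\rangle=i\pi,\qquad w_1+w_2<\pi/4.
\end{equation}
We will deduce that $Q(\calN)>0$.

\emph{Step 1: a grid of product states.}
Let $e_1,e_2$ be the standard basis of $\mathbb Z^2$. For $x\in\mathbb Z^2$, put $M_x:=x_1L_1'+x_2L_2'$. For an integer $n\ge1$ and $u:=n^{-1/2}$, define input vectors and output unitaries for $\calN^{\otimes n}$ by
\begin{equation}
\phi_x:=(e^{iuM_x}\psi)^{\otimes n},\qquad U_k:=(e^{iuL_k})^{\otimes n}.
\end{equation}
Taylor expansion gives $\calN^\dagger(e^{iuL_k})=e^{iuL_k'}-\frac{u^2}2\V_\calN(L_k)+O(u^3)$. Since $M_{x+e_k}=M_x+L_k'$, it follows that, for fixed $x$,
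\begin{equation}
e^{-iuM_{x+e_k}}\,\calN^\dagger(e^{iuL_k})\,e^{iuM_x}=I-\frac{u^2}2\bigl([L_k',M_x]+\V_\calN(L_k)\bigr)+O(u^3).
\end{equation}
Here $\langle[L_1',M_x]\rangle=i\pi x_2$ and $\langle[L_2',M_x]\rangle=-i\pi x_1$. Taking the expectation in $\psi$ and raising it to the power $n$, we obtain
\begin{equation}
\lim_{n\to\infty}\bra{\phi_{x+e_k}}(\calN^\dagger)^{\otimes n}(U_k)\ket{\phi_x}=
\begin{cases}(-i)^{x_2}\,e^{-w_1/2},&k=1,\\ i^{x_1}\,e^{-w_2/2},&k=2.\end{cases}
\label{eq:clt}
\end{equation}

\emph{Step 2: entangling the grid with a qubit.}
Let $S$ be a qubit, with Pauli operators $P_1=\ket0\bra1+\ket1\bra0$ and $P_2=\ket0\bra0-\ket1\bra1$. The unit vectors $\chi_x:=(-i)^{x_1x_2}\ket{x_1\bmod2}$ satisfy
\begin{equation}
\bra{\chi_{x+e_1}}P_1\ket{\chi_x}=i^{x_2},\qquad\bra{\chi_{x+e_2}}P_2\ket{\chi_x}=(-i)^{x_1}.
\end{equation}
These phases cancel the ones in Eq.~\eqref{eq:clt}. Fix $\ell=1000$. For $\alpha\in[0,2\pi)^2$, define
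\begin{gather}
\Psi_\alpha:=\frac1\ell\sum_{x\in\{1,\dots,\ell\}^2}e^{i\alpha\cdot x}\chi_x\otimes\phi_x,\qquad O_k:=\frac{e^{i\alpha_k}U_k+e^{-i\alpha_k}U_k^\dagger}2,\\
b(\alpha):=\frac12\sum_{k=1}^2\bra{\Psi_\alpha}P_k\otimes(\calN^\dagger)^{\otimes n}(O_k)\ket{\Psi_\alpha}.
\end{gather}
Let $\alpha$ be uniform. Then $\E_\alpha\|\Psi_\alpha\|^2=1$. In the average of $e^{i\alpha_k}\bra{\Psi_\alpha}P_k\otimes(\calN^\dagger)^{\otimes n}(U_k)\ket{\Psi_\alpha}$, only the $\ell(\ell-1)$ matrix elements from $x$ to $x+e_k$ survive. Hence
\begin{equation}
\lim_{n\to\infty}\E_\alpha b(\alpha)=\Bigl(1-\frac1\ell\Bigr)\frac{e^{-w_1/2}+e^{-w_2/2}}2\ge\Bigl(1-\frac1\ell\Bigr)\Bigl(1-\frac\pi{16}\Bigr)>\frac45.
\end{equation}
We can therefore fix $n$ and $\alpha$ with $b(\alpha)>\frac45\|\Psi_\alpha\|^2$. In particular, $\Psi_\alpha\ne0$.

\emph{Step 3: the output has negative conditional entropy.}
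Apply $\id_S\otimes\calN^{\otimes n}$ to the normalized vector $\Psi_\alpha$, and call the output $\omega_{SS'}$. Since $\|O_k\|_\infty\le1$, the operators $(I\pm O_k)/2$ form a measurement on $S'$. It predicts the outcome $Y_k$ of measuring $P_k$ on $S$ with error probability $q_k=(1-\Tr[\omega(P_k\otimes O_k)])/2$. By Step~2, $(q_1+q_2)/2<1/10$.

Measure entropies in bits, and let $h$ be the binary entropy. The entropic uncertainty relation with quantum side information~\cite{Berta} states that $1+H(S|S')\le H(Y_1|S')+H(Y_2|S')$. Data processing, Fano's inequality and concavity of $h$ now give
\begin{equation}
1+H(S|S')\le h(q_1)+h(q_2)\le2h(1/10)<0.94.
\end{equation}
Thus $H(S|S')<0$, and (Q2) gives $Q(\calN)>0$, a contradiction.
\end{proof}

\section{Proofs for zero-capacity links}
\label{app:links}

\begin{proof}[Proof of Lemma~\ref{lem:links}]
We first show that $\calM$ obeys Eq.~\eqref{eq:uncertainty}. Write $\calM=\calC\circ\calI$, where $\calI(\rho):=\bigoplus_y\calI_y(\rho)$ and $\calC(\tau):=\sum_y(\calR_y\circ\calN_y)(\tau_{yy})$. Here $\tau_{yy}$ is the $y$-th diagonal block of $\tau$. Each $\calR_y\circ\calN_y$ obeys Eq.~\eqref{eq:uncertainty}, by (Q1) and Lemma~\ref{lem:uncertainty}. So does $\calC$, because $\calC^\dagger=\bigoplus_y(\calR_y\circ\calN_y)^\dagger$ and the inequality holds block by block. Put $\widetilde L:=\calC^\dagger(L)$. Using Eq.~\eqref{eq:identity} for $\calI$, then the inequality for $\calC$, and then Eq.~\eqref{eq:chain}, we find
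\begin{align}
[L',L'^\dagger]&\preceq\calI^\dagger([\widetilde L,\widetilde L^\dagger])+\V_\calI(\widetilde L)
\preceq4\,\calI^\dagger\bigl(\V_\calC(L)+\V_\calC(L^\dagger)\bigr)+\V_\calI(\widetilde L)\nonumber\\
&\preceq4\bigl(\V_\calM(L)+\V_\calM(L^\dagger)\bigr).
\label{eq:link-uncertainty}
\end{align}
Adding $1/5$ of Eq.~\eqref{eq:link-uncertainty} to $4/5$ of Eq.~\eqref{eq:identity} for $\calM$ cancels $\V_\calM(L^\dagger)$ and proves Eq.~\eqref{eq:contraction}.

The same two equations also imply $\calM^\dagger([L,L^\dagger])\preceq5(\V_\calM(L)+\V_\calM(L^\dagger))$. Write $v(L):=\Tr[\rho\V_\calM(L)]$ and take $L=Y+iW$ with $Y,W$ Hermitian. Since $v(W)\le\Tr(\sigma W^2)$, we get
\begin{equation}
-i\Tr(\sigma[Y,W])\le5v(Y)+5\Tr(\sigma W^2).
\label{eq:test}
\end{equation}
Work in an eigenbasis of $\sigma$, with eigenvalues $p_j$ and the convention $0/0=0$. Given $Y$, define
\begin{equation}
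W_{kj}:=\frac i5\,\frac{p_j-p_k}{p_j+p_k}\,Y_{kj},\qquad q:=\sum_{j,k}\frac{(p_j-p_k)^2}{p_j+p_k}|Y_{jk}|^2.
\end{equation}
Then $W$ is Hermitian, $-i\Tr(\sigma[Y,W])=q/5$, and $\Tr(\sigma W^2)=q/50$. Equation~\eqref{eq:test} gives $q\le50v(Y)$. Since $(\sqrt{p_j}+\sqrt{p_k})^2\ge p_j+p_k$,
\begin{equation}
\|[\sqrt\sigma,Y]\|_2^2=\sum_{j,k}(\sqrt{p_j}-\sqrt{p_k})^2|Y_{jk}|^2\le q\le50v(Y).
\end{equation}
For general $L=L_1+iL_2$, the operator $[\sqrt\sigma,L_1]$ is anti-Hermitian and $i[\sqrt\sigma,L_2]$ is Hermitian, so their squared norms add. Therefore $\|[\sqrt\sigma,L]\|_2^2\le50(v(L_1)+v(L_2))=25(v(L)+v(L^\dagger))$, which is Eq.~\eqref{eq:coherence}.
\end{proof}

\section{Proof of the rank-independent noise bound}
\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
In the first three steps, $f$ is an arbitrary complex function of the outcome. We will use
\begin{equation}
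\sum_aX_{t,a}X_{t,a}^\dagger=\rho_{2t},\qquad\sum_aX_{t,a}^\dagger X_{t,a}=\rho_{2t-1}.
\label{eq:marginals}
\end{equation}

\emph{Step 1: a single function.}
Decompose
\begin{equation}
\delta_t(X_{t,a},f)=(f_{2t}K_a-K_af_{2t-1})\sqrt{\rho_{2t-1}}+K_a[f_{2t-1},\sqrt{\rho_{2t-1}}].
\end{equation}
When the squared norms are summed over $a$, the cross terms vanish, because $\sum_aK_a^\dagger(f_{2t}K_a-K_af_{2t-1})=0$. By Eq.~\eqref{eq:noise}, and by Eq.~\eqref{eq:coherence} for the link $\Lambda_{2t-1}$,
\begin{equation}
\sum_a\|\delta_t(X_{t,a},f)\|_2^2=v_{2t}(f)+\|[f_{2t-1},\sqrt{\rho_{2t-1}}]\|_2^2\le v_{2t}(f)+25v_{2t-1}(f)+25v_{2t-1}(\bar f).
\end{equation}
Applying Eq.~\eqref{eq:budget} to $f$ and to $\bar f$ gives
\begin{equation}
\sum_{t,a}\|\delta_t(X_{t,a},f)\|_2^2\le50\,\E|f|^2.
\label{eq:step1}
\end{equation}

\emph{Step 2: commutators.}
Put $\lambda_s=4/5$ for odd $s$ and $\lambda_s=1$ for even $s$. Equation~\eqref{eq:contraction} for the links and Eq.~\eqref{eq:identity} for the queries give
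\begin{equation}
[f_{s-1},f_{s-1}^\dagger]\preceq\lambda_s\Lambda_s^\dagger([f_s,f_s^\dagger])+\tfrac85\V_{\Lambda_s}(f_s).
\end{equation}
The operator $f_{2T+1}$ is diagonal, so it commutes with its adjoint. Let $o(u,s)$ be the number of odd integers strictly between $u$ and $s$. Backward induction yields, for $1\le u\le2T$,
\begin{equation}
[f_u,f_u^\dagger]\preceq\mathsf C_u(f):=\frac85\sum_{s=u+1}^{2T+1}\Bigl(\frac45\Bigr)^{o(u,s)}\,\Lambda_{u+1}^\dagger\circ\dots\circ\Lambda_{s-1}^\dagger\bigl(\V_{\Lambda_s}(f_s)\bigr),
\label{eq:majorant}
\end{equation}
where the composition is the identity for $s=u+1$.

We need two properties of $\mathsf C_u$. First, insert Eq.~\eqref{eq:noise} and Kraus representations of the intermediate channels into Eq.~\eqref{eq:majorant}, and stack the resulting factors. This gives
\begin{equation}
\mathsf C_u(f)=\xi_u(f)^\dagger\xi_u(f)
\label{eq:factor}
\end{equation}
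for a rectangular matrix $\xi_u(f)$ that is \emph{complex-linear} in $f$. This is where we use the absence of $\V_\calM(L^\dagger)$ from Eq.~\eqref{eq:contraction}.

Second, $\Tr[\rho_u\mathsf C_u(f)]=\frac85\sum_{s>u}(4/5)^{o(u,s)}v_s(f)$. For $u<s$ we have $o(u-2,s)=o(u,s)+1$. So, when $u$ runs over one parity class, the total coefficient of each $v_s(f)$ is at most $\frac85\sum_{k\ge0}(4/5)^k=8$. By Eq.~\eqref{eq:budget},
\begin{equation}
\sum_t\Tr[\rho_{2t}\mathsf C_{2t}(f)]\le8\,\E|f|^2,\qquad\sum_t\Tr[\rho_{2t-1}\mathsf C_{2t-1}(\bar f)]\le8\,\E|f|^2.
\label{eq:step2}
\end{equation}

\emph{Step 3: exchanging $\bar f$ for $f$.}
For square matrices $Y,W$ and a rectangular matrix $X$ of compatible size,
\begin{equation}
\|Y^\dagger X-XW^\dagger\|_2^2=\|YX-XW\|_2^2+\Tr\bigl(X^\dagger[Y,Y^\dagger]X\bigr)+\Tr\bigl(X[W^\dagger,W]X^\dagger\bigr).
\end{equation}
This is the identity behind the finite-dimensional Fuglede--Putnam theorem. To check it, expand both squared norms and note that they have the same cross term $-2\re\Tr(X^\dagger Y^\dagger XW)$. Take $Y=f_{2t}$ and $W=f_{2t-1}$. Apply Eqs.~\eqref{eq:majorant} and~\eqref{eq:factor} to $f$ at $u=2t$ and to $\bar f$ at $u=2t-1$. For every $X$, this gives
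\begin{equation}
\|\delta_t(X,\bar f)\|_2^2\le\|\beta_t(X,f)\|_2^2,\qquad
\beta_t(X,f):=\delta_t(X,f)\oplus\xi_{2t}(f)X\oplus X\,\xi_{2t-1}(\bar f)^\dagger.
\label{eq:exchange}
\end{equation}
The map $\beta_t$ is complex-linear in each of $X$ and $f$. Equations~\eqref{eq:marginals}, \eqref{eq:step1} and~\eqref{eq:step2} imply
\begin{equation}
\sum_{t,a}\|\beta_t(X_{t,a},f)\|_2^2\le(50+8+8)\,\E|f|^2=66\,\E|f|^2.
\label{eq:step3}
\end{equation}

\emph{Step 4: random phases.}
Let $\zeta_1,\dots,\zeta_r$ be independent and uniform on the unit circle. Set $X:=\sum_a\zeta_aX_{t,a}$ and $f:=\sum_b\zeta_bf^b$. Since $\E_\zeta[\zeta_a\bar\zeta_b]$ is $1$ for $a=b$ and $0$ otherwise,
\begin{equation}
\E_\zeta\,\delta_t(X,\bar f)=\sum_a\delta_t\bigl(X_{t,a},\overline{f^a}\bigr).
\end{equation}
On the other hand, $\beta_t(X,f)=\sum_{a,b}\zeta_a\zeta_b\beta_{ab}$ with $\beta_{ab}:=\beta_t(X_{t,a},f^b)$, and the monomials $\zeta_a\zeta_b$ with $a\le b$ are orthonormal. Jensen's inequality and Eq.~\eqref{eq:exchange} therefore give
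\begin{equation}
\Bigl\|\sum_a\delta_t\bigl(X_{t,a},\overline{f^a}\bigr)\Bigr\|_2^2\le\E_\zeta\|\beta_t(X,f)\|_2^2=\sum_a\|\beta_{aa}\|_2^2+\sum_{a<b}\|\beta_{ab}+\beta_{ba}\|_2^2\le2\sum_{a,b}\|\beta_{ab}\|_2^2.
\end{equation}
Summing over $t$ and applying Eq.~\eqref{eq:step3} to each $f^b$ proves the lemma.
\end{proof}

\section{Proofs for the hard channel family}
\label{app:family}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Label the bases of $A$ and $B$ by $0\le i<\din$ and $0\le b<\dout$. With congruences taken modulo $r$, set
\begin{equation}
K_a^0:=\sum_{i\equiv a}\ket{\lfloor i/r\rfloor}\bra i\quad\text{if }r<\din,\qquad
K_a^0:=\frac1{\sqrt{\dout}}\sum_{(b,i):\,b\din+i\equiv a}\ket b\bra i\quad\text{if }r\ge\din.
\end{equation}
The first formula makes sense because $\din\le r\dout$. In both cases, each row of $K_a^0$ has at most one nonzero entry, so $K_a^{0\dagger}K_a^0$ is diagonal. For each $i$, the squared entries in column $i$, summed over all $a$, add up to one. Hence $K^0\in\calK$.

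Different $K_a^0$ occupy disjoint sets of entries, so $(K^0)^{\co\dagger}(K^0)^\co$ is diagonal with entries $\|K_a^0\|_2^2$. The number of nonzero entries of $K_a^0$ is the floor or ceiling of $\din/r$ in the first case, and of $D/r$ in the second. Rounding a number that is at least one changes it by a factor of at most two. This proves Eq.~\eqref{eq:flat}.

Tangency imposes at most $\din^2$ real constraints, and Hermiticity at most $r^2$. Thus
\begin{equation}
\frac m{Dr}\ge2-\frac{\din}{r\dout}-\frac rD.
\end{equation}
The right-hand side is concave in $r$. At both ends of the range~\eqref{eq:range}, it equals $1-\dout^{-2}\ge3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Put $W:=\gamma G$ and $M:=K^0+W$.

\emph{Lipschitz property.}
Tangency gives $M^{\st\dagger}M^\st=I+W^{\st\dagger}W^\st\succeq I$. So $K(G)^\st$ is the isometry in the polar decomposition of $M^\st$, and it depends smoothly on $G$. The nearest contraction to a matrix, in Hilbert--Schmidt norm, is obtained by truncating its singular values at one. For $M^\st$, this nearest contraction is $K(G)^\st$. The nearest-point map onto a closed convex set is $1$-Lipschitz, so $G\mapsto K(G)$ is $\gamma$-Lipschitz.

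\emph{The regular set.}
A real standard Gaussian $p\times q$ matrix has expected operator norm at most $\sqrt p+\sqrt q$~\cite{DS}. Adding to $G$ an independent standard Gaussian on $\calH^\perp$ produces a tuple whose entries have independent standard real and imaginary parts. By Jensen's inequality, this cannot decrease an expected norm. Using Eq.~\eqref{eq:range}, we obtain
\begin{equation}
\E\|G^\st\|_\infty\le2(\sqrt{r\dout}+\sqrt{\din})\le4\sqrt{r\dout},\qquad\E\|G^\co\|_\infty\le2(\sqrt D+\sqrt r)\le4\sqrt D.
\end{equation}
Markov's inequality gives $\mu(\calG)\ge1-8/50\ge5/6$.

\emph{Linearization.}
Write $C:=(K^0)^\co$ and $\Delta(W):=(W^\co C^\dagger+CW^{\co\dagger})/\din$. For every $W\in\calH$, the matrix $C^\dagger W^\co$ is Hermitian, so Eq.~\eqref{eq:flat} gives
\begin{equation}
\|\Delta(W)\|_2^2=\frac{2\|W^\co C^\dagger\|_2^2+2\Tr[(C^\dagger W^\co)^2]}{\din^2}\ge\frac{\|W\|^2}{r\din}.
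\label{eq:lower-lin}
\end{equation}
Now let $G\in\calG$. Then $\|W^\st\|_\infty\le\eta\le1$, $\|W\|\le\eta\sqrt{\din}$, and $\|W^\co\|_\infty\le\eta\sqrt{\din/r}$. By Eq.~\eqref{eq:flat},
\begin{equation}
\|\Delta(W)\|_\infty\le2\sqrt2\,\eta/r\le3\eta/r.
\label{eq:upper-lin}
\end{equation}
With $K=K(G)$, we also have
\begin{equation}
\|K-M\|=\|(I+W^{\st\dagger}W^\st)^{1/2}-I\|_2\le\tfrac12\eta^2\sqrt{\din},\qquad\|K\|+\|M\|\le3\sqrt{\din}.
\end{equation}
Hence $\|K^\co K^{\co\dagger}-M^\co M^{\co\dagger}\|_1\le\frac32\eta^2\din$. Since $M^\co M^{\co\dagger}=CC^\dagger+\din\Delta(W)+W^\co W^{\co\dagger}$ and $\|W^\co W^{\co\dagger}\|_1\le\eta^2\din$, we conclude that
\begin{equation}
\|J_G-J_0-\Delta(W)\|_1\le3\eta^2\le\varepsilon/2.
\label{eq:remainder}
\end{equation}
The last inequality uses $\eta=10^7\varepsilon$ and $\varepsilon\le10^{-15}$.

\emph{Small balls.}
Suppose $G$ and $G'$ both belong to the set in Eq.~\eqref{eq:smallball}, and put $U:=\gamma(G-G')$. Equation~\eqref{eq:remainder} gives $\|\Delta(U)\|_1\le3\varepsilon$, and Eq.~\eqref{eq:upper-lin} gives $\|\Delta(U)\|_\infty\le6\eta/r$. By Eq.~\eqref{eq:lower-lin} and $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$,
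\begin{equation}
\|G-G'\|^2\le\frac{18\,\varepsilon\eta\,\din}{\gamma^2}=0.0045\,Dr\le0.006\,m\le e^{-5}m.
\end{equation}
The set is therefore contained in a Euclidean ball of radius $\sqrt{e^{-5}m}$ in $\calH$. The density of $\mu$ is at most $(2\pi)^{-m/2}$, and $\Gamma(m/2+1)\ge(m/(2e))^{m/2}$. So the measure of this ball is at most
\begin{equation}
(2\pi)^{-m/2}\frac{(\pi e^{-5}m)^{m/2}}{\Gamma(m/2+1)}\le e^{-2m}.\qedhere
\end{equation}
\end{proof}

\section{General outcome spaces}
\label{app:borel}

Theorem~\ref{thm:main} also holds when the instruments have standard Borel outcome spaces and later operations depend measurably on earlier outcomes. Private randomness is included, as an instrument on a trivial system. The proof above uses the success guarantee only through its average over the fixed prior $\mu$. It therefore suffices to find a finite-outcome protocol with the same average success probability.

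We use the Richter--Tchakaloff theorem~\cite{Schmudgen}: given a measure and finitely many integrable real functions, there is a finitely supported nonnegative measure that assigns the same integrals to these functions.

Consider the first instrument. Since the quantum systems are finite-dimensional, it has a density $y\mapsto\calI_y$, with values in the completely positive maps, with respect to a finite measure $\lambda$. If its output dimension depends on $y$, we construct the density separately on the countably many sets where that dimension is constant. We have $\int\calI_y^\dagger(I)\,d\lambda(y)=I$. The average success probability is $\int g(y)\,d\lambda(y)$, where $g(y)\ge0$ is the success weight obtained by applying $\calI_y$ and continuing as the protocol prescribes for $y$.

Apply the theorem to $g$ and to the real and imaginary parts of the entries of $\calI_y^\dagger(I)$. It gives finitely many outcomes $y_i$ and weights $w_i\ge0$ such that $\{w_i\calI_{y_i}\}$ is an instrument with the same average success probability. Repeat this for the next instrument on each of the finitely many branches, preserving the contribution of that branch. After $T+1$ stages, all outcome sets are finite. Every noise channel in the new protocol already occurred in the old one, so its memory still has zero capacity.

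\end{document}
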